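# A Characterization of the Set Systems on Which the Greedy Algorithm Solves the Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boyd extended the shortest path problem to arbitrary set systems, gave three sufficient conditions for its solution by the greedy algorithm, and asked for structural conditions that are both necessary and sufficient. Such conditions are given here. The greedy algorithm is optimal at every cardinality, for every nonnegative weight function, if and only if the set system is a greedoid with two further properties, called support exchange and rerouting. Rerouting is an exchange between multisets of paths, and the size of these multisets cannot be bounded even for interval greedoids. Under the local intersection property it reduces to an equality between two sets. For local poset greedoids this equality is the only condition needed, and it also suffices for a class of nonadditive path costs.

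## 0.1 Introduction

The algorithm of Dijkstra [1959] and the matroid greedy algorithm [Edmonds 1971] were placed in a common framework by Boyd [1988]. Each element of a feasible set is charged the weight of the lightest feasible subset containing it, and the shortest path problem asks for a feasible set of given cardinality with least total charge. Boyd's main theorem states that the greedy algorithm solves this problem on local poset greedoids with the union closure property, now called *local forest greedoids*. He proved the same for antimatroids and for interval greedoids with the intersection property. He also observed that the set system must be a greedoid, and left open the problem of finding structural conditions that are both necessary and sufficient.

The closest later work is that of Szeszlér [2021]. Korte, Lovász, and Schrader [1991] had claimed that the greedy algorithm succeeds on all local poset greedoids. Szeszlér gave a counterexample, and he extended Boyd's theorem on local forest greedoids to more general path costs. He also gave optimality criteria on arbitrary greedoids in the form of conditions on a given objective function [Szeszlér 2021] [Szeszlér 2022]. For linear objective functions, purely structural characterizations are known [Korte and Lovász 1984] [Helman, Moret, and Shapiro 1993]. To our knowledge none has been given for the shortest path function, even on local poset greedoids.

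The present work answers Boyd's question for all finite set systems containing the empty set. As in Boyd's formulation, optimality is required at every cardinality and not only for bases. The answer consists of the greedoid axioms and two exchange properties, neither of which mentions weights. Boyd's three sufficient conditions are special cases. The proof also shows that on these greedoids the greedy solution is optimal term by term, and not merely in total.

Sections 2 and 3 fix terminology, and Section 4 states the characterization. Section 5 contains two results used in both directions of the proof, which occupies Sections 6 and 7. Sections 8 and 9 simplify the conditions for special classes of greedoids. Section 10 extends the theorems of Boyd and Szeszlér to the largest possible class of local poset greedoids. Section 11 shows that multisets of unbounded size are needed in the general condition, and the final section records some remaining questions.

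## 0.2 Preliminary Definitions

Throughout, $(E,\mathcal F)$ is a set system with $E$ finite and $\emptyset\in\mathcal F\subseteq 2^E$. Members of $\mathcal F$ are *feasible*. We write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X-\{x\}$, use $\subset$ for proper inclusion, and denote the incidence vector of $X$ by $\chi(X)$. For $X\in\mathcal F$ let
$$\Gamma(X)=\{x\in E-X: X+x\in\mathcal F\}.$$
Given a word $x_1\ldots x_r$ of distinct elements, $X_i$ denotes $\{x_1,\ldots,x_i\}$. The word is *feasible* if every $X_i$ is feasible. The *rank* $\rho(S)$ is the largest cardinality of a feasible subset of $S$, and a feasible subset of that cardinality is a *basis* of $S$.

**Definition:** $(E,\mathcal F)$ is a *greedoid* if $Y\cap\Gamma(X)\ne\emptyset$ whenever $X,Y\in\mathcal F$ and $|Y|>|X|$. Adding an element of $Y\cap\Gamma(X)$ to $X$ is called *augmenting $X$ from $Y$*.

In a greedoid every feasible subset of $S$ lies in a basis of $S$, and every feasible set can be ordered as a feasible word.

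**Definition:** A greedoid has the *local union property* if $X\cup Y$ is feasible whenever $X$ and $Y$ are feasible subsets of a common feasible set. Such a greedoid is an *interval greedoid*. The *local intersection property* is defined in the same way with $X\cap Y$. A greedoid with both properties is a *local poset greedoid*. A greedoid closed under unions is an *antimatroid*, and one closed under intersections has the *intersection property*.

The characterization concerns sets that are one element away from being feasible.

**Definition:** For $S\subseteq E$ let $C(S)=\{c\in S:S-c\in\mathcal F\}$. A set $T$ is *critical* if $T\notin\mathcal F$ and $C(T)\neq\emptyset$. An element $z\notin T$ *extends* a set $T$ if $\rho(T+z)>\rho(T)$.

The bases of a critical set $T$ are the sets $T-c$ with $c\in C(T)$. In a matroid, $C(T)$ is the unique circuit in $T$.

## 0.3 Paths, Values, and Greedy Words

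A *support set* for $x$ is a feasible set containing $x$. A *path* for $x$ is an inclusionwise minimal support set for $x$. Let $w$ be a nonnegative weight function on $E$, and write $w(X)=\sum_{x\in X}w(x)$.

**Definition** [Boyd 1988]**:** The *value* of $x$ in $S$, and the *shortest path function* on feasible sets $A$, are
$$v(x,S)=\min\{w(P):x\in P\in\mathcal F,\ P\subseteq S\},\qquad W(A)=\sum_{x\in A}v(x,A).$$

An empty minimum is taken to be $\infty$, a convention that does not affect $W$. A finite value is always attained by a path, and values do not increase when $S$ is enlarged.

**Definition:** A word $x_1\ldots x_r$ is a *greedy word in $S$* if each $x_i$ minimizes $W(X_{i-1}+x)$ over $x\in\Gamma(X_{i-1})\cap S$, and $\Gamma(X_r)\cap S=\emptyset$. It is *optimal* if $r=\rho(S)$ and each $X_k$ minimizes $W$ among the feasible $k$-element subsets of $S$. The greedy algorithm *solves the shortest path problem* on $(E,\mathcal F)$ if, for every nonnegative $w$, every greedy word in $E$ is optimal.

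The following facts will often be used without comment.

**Proposition 1:** Let $(E,\mathcal F)$ be a greedoid.

(a) If $P$ is a path for $z$ then $P-z\in\mathcal F$.

(b) If $P\subseteq S$ is a path for $z$ and $y\in P-z$, then $v(y,S)\le w(P)-w(z)$.

(c) If $z$ extends $T$ then $B+z\in\mathcal F$ for every basis $B$ of $T$.

(d) If an initial segment of a greedy word in $S$ lies in $T\subseteq S$, then it can be completed to a greedy word in $T$.

**Proof:** By minimality, the last element in a feasible ordering of $P$ is $z$. This gives (a), and (b) follows. For (c), augment $B$ from a basis of $T+z$; the added element cannot lie in $T$. For (d), a choice in $T$ that is best among the candidates in $S$ is best among those in $T$. □

## 0.4 Support Exchange and Rerouting

The first of the two properties is modeled on the strong exchange property of Korte and Lovász [1984].

**Definition:** A greedoid has the *support exchange property* if, whenever $X,B\in\mathcal F$, $X\subset B$, and $a\in\Gamma(X)-B$, there is an element $b\in B$ such that

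1. $B-b+a\in\mathcal F$, and
2. every support set for $b$ contained in $B$ meets $\Gamma(X)$.

The second property says that a path through an element of $C(T)$ can be traded for paths avoiding that element.

**Definition:** A *configuration* in a greedoid consists of

1. a critical set $T$, an element $z$ extending $T$, and an element $b\in C(T)$;
2. a path $Q\subseteq T+z$ for $z$ with $b\in Q$;
3. for each $c\in C(T)-b$, a path $P_c\subseteq T-b$ for $c$.

In a configuration $Q-z$ lies in a basis $T-c$ of $T$. Hence $C(T)\not\subseteq Q$, and in particular $|C(T)|\ge2$.

**Definition:** A *rerouting of order $n\geq1$* of a configuration consists of paths $Q_1,\ldots,Q_n\subseteq T-b+z$ for $z$, paths $R_1,\ldots,R_m\subseteq T$ for $b$, and elements $c_1,\ldots,c_m\in C(T)-b$, such that
$$\sum_{i=1}^n\chi(Q_i)+\sum_{j=1}^m\chi(R_j)\ \le\ n\,\chi(Q)+\sum_{j=1}^m\chi(P_{c_j}).\tag{1}$$
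Here $m\ge0$ and repetitions are allowed. A greedoid has the *rerouting property* if every configuration has a rerouting.

Coordinate $b$ of (1) shows that $m\le n$.

As an example, take the greedoid of trees containing a fixed root in an undirected graph. Let $T$ be such a tree together with an edge closing a cycle, so that $C(T)$ is the cycle, and let $z$ lead to a new vertex. The path $Q$ runs along one side of the cycle, through $b$. Let $Q_1$ take the other side, let $c_1$ be the last edge of $Q_1$ on the cycle, and let $R_1$ be the part of $Q$ up to and including $b$. This is a rerouting of order one.

For feasible sets of equal cardinality, write $A\preceq B$ if there is a bijection $\varphi:A\to B$ with $v(x,A)\le v(\varphi(x),B)$ for all $x\in A$. This relation is reflexive and transitive. The main theorem is the following.

**Theorem 1:** For a finite set system $(E,\mathcal F)$ with $\emptyset\in\mathcal F$, the following are equivalent.

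(a) The greedy algorithm solves the shortest path problem.

(b) For every strictly positive $w$, at least one greedy word in $E$ is optimal.

(c) $(E,\mathcal F)$ is a greedoid with the support exchange and rerouting properties.

(d) For every nonnegative $w$, every greedy word in $E$ has length $\rho(E)$ and satisfies $X_{|Y|}\preceq Y$ for all $Y\in\mathcal F$.

For matroids, (d) is a theorem of Gale [1968]. In general it implies that $X_k$ minimizes every symmetric nondecreasing function of the $k$ values, including their maximum. The proof of Theorem 1 is completed in Section 7. We first translate rerouting into a statement about weights.

**Proposition 2:** Fix a configuration in a greedoid.

(a) If it has a rerouting, and $w\ge0$ satisfies $v(b,T)\ge w(P_c)$ for all $c\in C(T)-b$, then $v(z,T-b+z)\le w(Q)$.

(b) It has no rerouting if and only if some strictly positive $w$ satisfies
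$$v(z,T-b+z)>w(Q)\quad\text{and}\quad v(b,T)>w(P_c)\ \text{ for all }c\in C(T)-b.\tag{2}$$

**Proof:** (a) Take the inner product of (1) with $w$. Since $w(R_j)\ge v(b,T)\ge w(P_{c_j})$, we obtain $\sum_i w(Q_i)\le n\,w(Q)$.

(b) By (a), a solution of (2) excludes a rerouting. For the converse we use the theorem of Gordan [1873]: if $M$ is a rational matrix and $Mw>0$ has no solution, then a nontrivial nonnegative integer combination of the rows of $M$ is zero. Let the rows of $M$ be

- $\chi(Q')-\chi(Q)$, for each path $Q'\subseteq T-b+z$ for $z$;
- $\chi(R)-\chi(P_c)$, for each path $R\subseteq T$ for $b$ and each $c\in C(T)-b$;
- the unit vectors.

The solutions of $Mw>0$ are exactly the positive solutions of (2). If there are none, we obtain (1), where $n$ and $m$ are the total multiplicities of the first two kinds of rows. These are not both zero, because the unit vectors are independent. Since coordinate $b$ gives $m\le n$, we have $n\ge1$. □

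## 0.5 Dijkstra Words

In a graph, the greedy algorithm reaches each new edge along a path that is shortest in the whole graph. This behavior turns out to be forced whenever the greedy algorithm solves the shortest path problem. In this section $(E,\mathcal F)$ is a greedoid and $w\ge0$ is fixed.

**Definition:** A feasible word $x_1\ldots x_r$ with elements in $S$ is a *Dijkstra word in $S$* if, for each $i$,
$$v(x_i,X_i)=v(x_i,S)=\min\{v(y,S):y\in\Gamma(X_{i-1})\cap S\}.$$

For such a word $v(x,X_i)=v(x,S)$ for all $x\in X_i$. Its initial segments are again Dijkstra words.

**Definition:** A greedy word in $T$ with set of elements $X$ is *tight* if $v(z,X+z)=v(z,T+z)$ for every $z$ that extends $T$.

**Proposition 3:** Suppose that for every $T\subset S$, every greedy word in $T$ is tight. Then every greedy word in $S$ is a Dijkstra word in $S$.

**Proof:** Let $x_1\ldots x_r$ be a greedy word in $S$, assume that $x_1\ldots x_{i-1}$ is a Dijkstra word, and put $X=X_{i-1}$. The elements of $X$ already have the same values in $X$ as in $S$. Thus $W(X+y)=W(X)+v(y,X+y)$ for $y\in\Gamma(X)\cap S$, and $x_i$ minimizes $v(y,X+y)$.

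Let $\delta$ be the minimum of $v(y,S)$ over $y\in\Gamma(X)\cap S$. Among all pairs $(z,Q)$ in which $z\in\Gamma(X)\cap S$ and $Q\subseteq S$ is a support set for $z$ of weight $\delta$, choose one with $|Q|$ least. Then $Q$ is a path for $z$. The feasible set $Q-z$ contains no $y\in\Gamma(X)$, since otherwise $(y,Q-z)$ would be a better pair.

Consequently $T=X\cup(Q-z)$ is disjoint from $\Gamma(X)$. It follows that $T\subset S$, that $x_1\ldots x_{i-1}$ is a greedy word in $T$, and that $z$ extends $T$. By tightness,
$$\delta\le v(x_i,S)\le v(x_i,X_i)\le v(z,X+z)=v(z,T+z)\le w(Q)=\delta.$$
Equality holds throughout, which completes the induction. □

**Proposition 4:** Suppose the support exchange property holds. Let $S=\{x_1,\ldots,x_s\}$, where $x_1\ldots x_{s-1}$ is a Dijkstra word in $S$. Then $v(x_s,S)\ge v(c,S)$ for every $c\in C(S)$.

**Proof:** Among the elements of $C(S)$ of greatest value in $S$, let $a=x_i$ have the largest index. Suppose $i<s$. Apply support exchange to $X=X_{i-1}$, $B=S-a$, and $a$. It gives $b\in C(S)-a$ such that every support set for $b$ in $B$ meets $\Gamma(X)$. Since $X$ does not meet $\Gamma(X)$, we have $b\notin X$, so $b$ has a larger index than $a$.

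A support set $P\subseteq S$ for $b$ either lies in $B$ or contains $a$. In both cases it contains some $y\in\Gamma(X)$, and then $w(P)\ge v(y,S)\ge v(a,S)$. Hence $v(b,S)\ge v(a,S)$, contrary to the choice of $a$. □

## 0.6 Necessary Conditions

The proof of necessity rests on the fact that the optimal value depends continuously on the weights. If the greedy algorithm is optimal, certain quantities read off from its output must therefore be continuous too. We use this through the following observation.

**Proposition 5:** Let $h$ be a continuous function of the strictly positive weight functions $u$ on a finite set. Suppose that for each $u$ there is a subset $A$ with $h(u)=u(A)$. Then $u\le u'$ implies $h(u)\le h(u')$.

**Proof:** Along the segment from $u$ to $u'$, the weights of the subsets form a finite family of nondecreasing affine functions. Distinct functions in the family agree at only finitely many points. Between consecutive such points, continuity forces $h$ to coincide with a single member of the family. □

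*For the rest of this section, assume condition (b) of Theorem 1.* The first assertion below is essentially Theorem 1 of Boyd [1988], stated there without proof.

**Proposition 6:** $(E,\mathcal F)$ is a greedoid. For every $S\subseteq E$ and all positive weights on $S$, some greedy word in $S$ is optimal.

**Proof:** Let $X,Y\in\mathcal F$ with $|Y|>|X|$, and let $N>|E|^2$. Give weight $1$ to the elements of $X$, weight $N$ to those of $Y-X$, and weight $N^2$ to all others. Then $W(X)<N$ and $W(Y)<N^2$. An optimal greedy word therefore has $X_{|X|}=X$ and $X_{|Y|}\subseteq X\cup Y$. Its element $x_{|X|+1}$ lies in $Y\cap\Gamma(X)$.

For the second assertion, give each element outside $S$ a weight greater than $|S|\,w(S)$. An optimal greedy word in $E$ then begins with a greedy word in $S$, and this word is optimal in $S$. □

Call a weight function *generic* if its values are positive and linearly independent over the rationals. Generic functions are dense among the positive ones. For distinct $x,y\in\Gamma(X)$, the difference $W(X+x)-W(X+y)$ is an integer combination of weights in which $w(x)$ has a positive coefficient. Thus generic weights on $S$ produce no ties. The greedy word in $S$ is then unique, and it is optimal by Proposition 6.

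For $k\le\rho(S)$, let $\mathrm{opt}_k(S,w)$ be the minimum of $W$ over the feasible $k$-element subsets of $S$. This is a continuous function of $w$.

**Proposition 7:** For generic $w$, the greedy word in any set $T$ is tight and is a Dijkstra word in $T$.

**Proof:** By Proposition 3 it is enough to prove tightness for all $T$. Let $z$ extend $T$ and put $r=\rho(T)$. Given positive weights $u$ on $T$, extend them to $T+z$ by setting $u(z)=1+|T|\,u(T)$, and define
$$h(u)=\mathrm{opt}_{r+1}(T+z,u)-\mathrm{opt}_r(T+z,u)-u(z).$$
The function $h$ is continuous.

Suppose $u$ is generic on $T$, and let $X(u)$ be the set of elements of the greedy word in $T$. By the size of $u(z)$, every greedy word in $T+z$ begins with this word followed by $z$, and adding $z$ changes the value of no element of $X(u)$. One such word is optimal by Proposition 6. Hence
$$h(u)=\min\{u(P-z):z\in P\in\mathcal F,\ P\subseteq X(u)+z\}.\tag{3}$$
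In particular $h(u)=u(A)$ for some $A\subseteq T$. By density and continuity this last statement holds for all positive $u$, so Proposition 5 applies to $h$.

Now let $u$ be the restriction of $w$ to $T$, and let $Q$ be a path attaining $v(z,T+z)$ under $w$. Form $u'$ from $u$ by multiplying the weights on $T-Q$ by a large integer. Then $u'$ is generic. Since $Q-z$ is feasible, the greedy word for $u'$ begins with the elements of $Q-z$. Applying (3) to $u$ and $u'$, with values taken under $w$, gives
$$v(z,X(u)+z)-w(z)=h(u)\le h(u')\le w(Q-z)=v(z,T+z)-w(z).$$
The reverse inequality is immediate. □

**Proposition 8:** The support exchange property holds.

**Proof:** Let $X\subset B$ be feasible sets and let $a\in\Gamma(X)-B$. Put $S=B+a$, $k=|B|$, and $G=\Gamma(X)\cap S$. Every element of $S$ has a support set in $S$, so
$$g(w)=\sum_{x\in S}v(x,S)-\mathrm{opt}_k(S,w)$$
is finite and continuous. For generic $w$, write the set of the first $k$ elements of the greedy word in $S$ as $S-c(w)$. This word is an optimal Dijkstra word, so $g(w)=v(c(w),S)$. By density and continuity, for every positive $w$ the number $g(w)$ is the value in $S$ of some element of $S$.

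Let $\Omega$ be the convex open set of positive $w$ with $w(S-G)<1$ and $w(y)>1$ for all $y\in G$. On $\Omega$ we have $v(x,S)<1$ if $x$ has a support set in $S-G$, and $v(x,S)>1$ otherwise. Thus $g$ never equals $1$ on $\Omega$. For generic $w\in\Omega$ with $w(a)$ sufficiently large, $c(w)=a$ and $g(w)>1$. Since $\Omega$ is connected, $g>1$ throughout $\Omega$.

Now choose a generic $w\in\Omega$ whose weights on $X$ are sufficiently small and whose weights on $G-a$ are sufficiently large. The greedy word in $S$ begins with the elements of $X$ followed by $a$. Since $|X+a|\le k$, the element $b=c(w)$ lies in $B$, and $B-b+a$ is feasible. Finally $v(b,S)=g(w)>1$, so every support set for $b$ in $S$ meets $G$. □

**Proposition 9:** The rerouting property holds.

**Proof:** Suppose a configuration has no rerouting. By Proposition 2 some positive $w$ satisfies (2), and since the inequalities are strict we may take $w$ generic. For $c\in C(T)-b$ we have $v(c,T)\le w(P_c)<v(b,T)$. The greedy word in $T$ omits exactly one element, which lies in $C(T)$. By Propositions 4, 7, and 8, that element is $b$. Tightness now gives $v(z,T-b+z)=v(z,T+z)\le w(Q)$, contradicting (2). □

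## 0.7 Sufficient Conditions

For the converse, zero weights and arbitrary ties are allowed.

**Proposition 10:** Let $(E,\mathcal F)$ be a greedoid with the support exchange and rerouting properties, and let $w\ge0$. Then every greedy word in every set $S$ is tight and is a Dijkstra word in $S$.

**Proof:** The proof is by induction on $|S|$. By the inductive hypothesis and Proposition 3, the greedy words in any $T\subseteq S$ are Dijkstra words in $T$. It remains to prove tightness in $S$.

Let $x_1\ldots x_r$ be a greedy word in $S$ and let $z$ extend $S$. Call a basis $B$ of $S$ *good* if $v(z,B+z)=v(z,S+z)$. A good basis exists: remove $z$ from a path attaining $v(z,S+z)$ and extend the result to a basis of $S$. Choose a good basis $B\supseteq X_j$ with $j$ as large as possible. We must show that $j=r$.

Suppose not. Then $a=x_{j+1}\notin B$, the set $T=B+a\subseteq S$ is critical, and $z$ extends $T$. Complete $x_1\ldots x_{j+1}$ to a greedy word in $T$, with set of elements $T-b$. This is a Dijkstra word in $T$. By Proposition 4, each $c\in C(T)-b$ therefore has a path $P_c\subseteq T-b$ with
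$$w(P_c)=v(c,T)\le v(b,T).$$

Let $Q\subseteq B+z$ be a path for $z$ of weight $v(z,S+z)$. Then $v(z,T-b+z)\le w(Q)$. This is clear if $b\notin Q$, and it follows from the rerouting property and Proposition 2(a) if $b\in Q$. Hence $T-b$ is a good basis containing $X_{j+1}$, a contradiction. □

**Proof of Theorem 1:** Clearly (d) implies (a) and (a) implies (b). Propositions 6, 8, and 9 show that (b) implies (c).

Assume (c). Let $x_1\ldots x_r$ be a greedy word in $E$ for some $w\ge0$. Since $(E,\mathcal F)$ is a greedoid, $r=\rho(E)$. Let $Y\in\mathcal F$ and $k=|Y|$. Among the feasible sets $B\preceq Y$, choose one containing $X_j$ with $j$ as large as possible.

Suppose $j<k$. Then $a=x_{j+1}\notin B$. Complete $x_1\ldots x_{j+1}$ to a greedy word in $S=B+a$, and let $A=S-b$ consist of its first $k$ elements. Then $X_{j+1}\subseteq A$ and $b\in B$. By Proposition 10,
$$v(x,A)=v(x,S)\le v(x,B)\qquad\text{for }x\in B-b.$$
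Since $a\in C(S)$, Propositions 4 and 10 also give
$$v(a,A)=v(a,S)\le v(b,S)\le v(b,B).$$
Thus $A\preceq B\preceq Y$, contrary to the choice of $B$. Therefore $B=X_k$, and (d) holds. □

## 0.8 The Interval, Union, and Intersection Properties

Each of the two properties holds automatically in a familiar class of greedoids.

**Theorem 2:**

(a) Every interval greedoid has the support exchange property. Hence the greedy algorithm solves the shortest path problem on it if and only if it has the rerouting property.

(b) Every greedoid in which no element has two different paths has the rerouting property. Hence the greedy algorithm solves the shortest path problem on it if and only if it has the support exchange property.

**Proof:** (a) Given $X$, $B$, and $a$, augment $X+a$ from $B$ until it has $|B|$ elements. The result is $B-b+a$ for some $b\in B-X$. If $P\subseteq B$ supports $b$, then $X\cup P$ is feasible and larger than $X$. Augmenting $X$ from it produces an element of $P\cap\Gamma(X)$.

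(b) In a configuration, the feasible set $T-b+z$ contains a path for $z$ different from $Q$. So there are no configurations. □

Two of Boyd's sufficient conditions follow at once. The intersection property makes paths unique, so an interval greedoid with this property is covered by both parts of Theorem 2. An antimatroid is an interval greedoid with no configurations, because a critical set $T$ with $|C(T)|\ge2$ would be a union of two feasible sets.

If every singleton is feasible, then part (b) applies and $W$ is linear. The second requirement in support exchange then reads $b\in\Gamma(X)$, and we recover the strong exchange condition of Korte and Lovász [1984], imposed at every cardinality.

Support exchange does not follow from rerouting. Consider the greedoid of all subsets of $\{1,2,3,4\}$ except $\{1,2\}$, $\{1,2,3\}$, and $\{1,2,3,4\}$. It has the rerouting property by part (b), but support exchange fails for $X=\{1\}$, $B=\{1,2,4\}$, and $a=3$.

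## 0.9 Local Intersection: The Common Tail Property

Under the local intersection property, an element $x$ of a feasible set $A$ has a unique path in $A$, denoted $P(x,A)$. It is contained in every support set for $x$ in $A$. In this setting the multisets in (1) can be eliminated.

**Definition:** A *fork* $(T,z,a,b)$ consists of a critical set $T$, an element $z$ extending $T$, and distinct elements $a,b\in C(T)$, such that

1. every element of $C(T)-a-b$ has a support set in $T-a-b$, and
2. $z$ has no support set in $T-a-b+z$.

In a fork, $P(z,T-b+z)$ contains $a$, and hence contains $P(a,T-b)$. The same holds with $a$ and $b$ interchanged.

**Definition:** A greedoid with the local intersection property has the *common tail property* if every fork satisfies
$$P(z,T-b+z)-P(a,T-b)\ =\ P(z,T-a+z)-P(b,T-a).\tag{4}$$

**Theorem 3:** A greedoid with the local intersection property has the rerouting property if and only if it has the common tail property. Hence the greedy algorithm solves the shortest path problem on it if and only if it has the support exchange and common tail properties.

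**Proof:** (only if) Given a fork, put $Q=P(z,T-a+z)$ and $Q'=P(z,T-b+z)$. Let $P_c=P(c,T-b)$ for $c\in C(T)-b$. Then $T,z,b,Q$ and the $P_c$ form a configuration, and $a\in P_c$ only for $c=a$.

In a rerouting, every $Q_i$ equals $Q'$. Coordinate $a$ of (1) gives
$$n+|\{j:a\in R_j\}|\ \le\ |\{j:c_j=a\}|\ \le\ m\ \le\ n.$$
Thus $m=n$, every $c_j$ is $a$, and every $R_j$ avoids $a$ and so equals $P(b,T-a)$. Dividing (1) by $n$ yields
$$\chi(Q')-\chi(P(a,T-b))\le\chi(Q)-\chi(P(b,T-a)).$$
This is one inclusion in (4), and the other follows by symmetry.

(if) Fix a configuration, and put $Z_c=P(z,T-c+z)$ for $c\in C(T)$. Since $|C(T)|\ge2$, all values in $T$ of elements of $C(T)$ are finite. For positive $w$, call $c\in C(T)$ *farthest* if it maximizes $v(c,T)$ over $C(T)$. We claim that $w(Z_c)$ is the same for all farthest $c$.

Let $p\neq q$ be farthest. By Proposition 1(b), a path attaining $v(c,T)$, where $c\in C(T)$, contains no farthest element other than $c$ itself. Hence every element of $C(T)-p-q$ has a support set in $T-p-q$, and
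$$w(P(p,T-q))=v(p,T)=v(q,T)=w(P(q,T-p)).$$
If $z$ has a support set in $T-p-q+z$, then $Z_p=Z_q$. Otherwise $(T,z,p,q)$ is a fork, and (4) gives $w(Z_p)=w(Z_q)$. This proves the claim.

Define $h(w)=w(Z_c)$, where $c$ is farthest. The regions in which the various $c$ are farthest form a finite, relatively closed cover of the positive weight functions. Therefore $h$ is continuous, and Proposition 5 applies.

Given positive $w$, form $w'$ by multiplying the weights outside $Q$ by a large number. Since $C(T)\not\subseteq Q$, an element $c$ that is farthest for $w'$ lies outside $Q$, and then $Z_c=Q$. Hence $h(w)\le h(w')=w(Q)$. If $w$ satisfied (2), then $b$ would be farthest and $h(w)=v(z,T-b+z)>w(Q)$. So (2) has no positive solution, and a rerouting exists by Proposition 2(b). □

There are at most $|E|\,|\mathcal F|$ critical sets. For a greedoid with the local intersection property given by its list of feasible sets, the support exchange and common tail properties can therefore be checked in polynomial time.

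The counterexample of Szeszlér [2021] is the local poset greedoid with feasible sets
$$\emptyset,\ \{x\},\ \{y\},\ \{x,y\},\ \{x,u\},\ \{x,y,z\},\ \{x,u,z\}.$$
For the fork $(\{x,y,u\},z,y,u)$ the two sides of (4) are $\{x,z\}$ and $\{z\}$. This explains the failure of the greedy algorithm there. It also shows that rerouting does not follow from support exchange.

## 0.10 Local Poset Greedoids and General Path Costs

By Theorems 2 and 3, the common tail property is the only condition needed on a local poset greedoid. We now show that it holds for local forest greedoids, and that it suffices for path costs of the kind considered by Szeszlér [2021].

A *local forest greedoid* is a local poset greedoid in which every path has a unique feasible ordering. By a result of Schmidt [1985], stated as Proposition 15 in Boyd [1988], these are exactly the local poset greedoids with the union closure property. The exchange arguments in this section adapt those in the proof of Boyd's Theorem 10.

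**Proposition 11:** In an interval greedoid, suppose that $Y+a$ and $Y+b$ are feasible but $Y+a+b$ is not. If $B\supseteq Y+b$ is feasible, then $a\notin B$, the set $B+a$ is critical, and
$$\{a,b\}\subseteq C(B+a)\subseteq Y+a+b.$$

**Proof:** By local union, no feasible set contains $Y+a+b$. This gives every assertion except $b\in C(B+a)$. For that, extend $Y+a$ to a basis of $B+a$, which must omit $b$. □

**Proposition 12:** Every local forest greedoid has the common tail property.

**Proof:** Let $(T,z,a,b)$ be a fork, and let $Y$ be the union of the feasible subsets of $T-a-b$. By local union in $T-a$, the set $Y$ is feasible. Augmenting it from $T-b$ and from $T-a$ shows that $Y+a$ and $Y+b$ are feasible. The set $Y+a+b$ contains $C(T)$, so it lies in no basis of $T$ and is infeasible.

Let $D'$ and $D$ be the left and right sides of (4), and let $Q=P(z,T-a+z)$. Every feasible subset of $Q$ is an initial segment of its unique feasible ordering. In particular, $D$ consists of the elements following $b$. The set $Q\cap Y$ is feasible and omits $b$, so $D\cap(Y+b)=\emptyset$. In the same way $D'\cap(Y+a)=\emptyset$.

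Since $P(b,T-a)\subseteq Y+b$, we have $(Y+b)\cup D=Y\cup Q$, which is feasible by local union. By Proposition 11, $(Y+a)\cup D$ is feasible. It supports $z$ in $T-b+z$ and therefore contains $D'$. Thus $D'\subseteq D$, and equality follows by symmetry. □

This recovers Boyd's main theorem. The common tail property is strictly weaker than the local forest condition. For example, let the feasible sets be the proper subsets of $\{1,2,3\}$ together with $\{1,2,z\}$, $\{1,3,z\}$, and $\{2,3,z\}$. In every fork $T=\{a,b,c\}=\{1,2,3\}$, and both sides of (4) equal $\{c,z\}$. This local poset greedoid is closed under neither union nor intersection, and the path $\{1,2,z\}$ has two feasible orderings. It therefore lies in none of Boyd's three classes.

**Definition:** A real function $f$ on the paths of a local poset greedoid is *consistent* if

1. $f(P)\le f(P')$ for paths $P\subseteq P'$, and
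2. $f(P)\le f(P')$ implies $f(P\cup D)\le f(P'\cup D)$ whenever all four sets are paths and $D$ is disjoint from $P\cup P'$.

Put $W_f(A)=\sum_{x\in A}f(P(x,A))$. For nonnegative weights, both the total weight and the largest weight on a path are consistent functions.

**Theorem 4:** For a local poset greedoid the following are equivalent.

(a) The greedy algorithm solves the shortest path problem.

(b) The common tail property holds.

(c) For every consistent $f$, every run of the greedy algorithm for $W_f$ minimizes $W_f$ at every cardinality.

**Proof:** Theorems 2 and 3 show that (a) and (b) are equivalent, and (a) is a special case of (c). Assume (b), and let $x_1\ldots x_r$ be a run for $W_f$. Choose a feasible $k$-element set $B$ minimizing $W_f$ and containing $X=X_j$, with $j$ as large as possible. Suppose $j<k$, and put $a=x_{j+1}\notin B$.

Since $W_f(X+y)=W_f(X)+f(P(y,X+y))$, the element $a$ minimizes $f(P(y,X+y))$ over $y\in\Gamma(X)$. For any $b\in B-X$, let $y$ be the first element outside $X$ in a feasible ordering of $P(b,B)$. Local union gives $y\in\Gamma(X)$, and $P(y,X+y)\subseteq P(b,B)$. Hence
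$$f(P(a,X+a))\le f(P(b,B))\qquad\text{for all }b\in B-X.\tag{5}$$
To contradict the choice of $B$, it now suffices to find $b\in B-X$ such that $A=B-b+a$ is feasible and $f(P(z,A))\le f(P(z,B))$ for all $z\in B-b$.

If $B+a$ is feasible, obtain $A$ by augmenting $X+a$ from $B$. Then $P(z,A)=P(z,B+a)=P(z,B)$ for $z\in B-b$.

Otherwise, choose a maximal feasible $Y$ with $X\subseteq Y\subseteq B$ and $Y+a\in\mathcal F$. Then $Y\ne B$, so there is some $b\in\Gamma(Y)\cap B$, and $Y+a+b$ is infeasible by maximality. By Proposition 11, $A=B-b+a$ is feasible.

Let $z\in B-b$. If $z$ has a support set in $B-b$, then $P(z,A)=P(z,B)$. If it has none, then $z\notin Y$ and $b\in P(z,B)$. In that case put $B'=Y\cup(P(z,B)-z)$. By local union $B'$ and $B'+z$ are feasible, and Proposition 11 shows that $(B'+a,z,a,b)$ is a fork. By (4),
$$P(z,A)=P(a,X+a)\cup D\qquad\text{and}\qquad P(z,B)=P(b,B)\cup D,$$
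where $D$ is disjoint from both $P(a,X+a)$ and $P(b,B)$. The required inequality follows from (5) and consistency. □

## 0.11 Reroutings of Large Order

Theorem 3 might suggest that an exchange of single paths could always replace (1). The following construction shows that this fails even for interval greedoids.

Let $L_1,\ldots,L_p$ be finite sets with union $V$, and let $K_1,\ldots,K_q$ be nonempty, pairwise incomparable subsets of $V$, where $p,q\ge1$. Take new elements $b,c_1,\ldots,c_p,z$, and put $C=\{b,c_1,\ldots,c_p\}$. Declare $X\subseteq (V\cup C)+z$ feasible if

1. $c_i\in X$ implies $L_i\subseteq X$;
2. $z\in X$ implies that $b\in X$ or that $X$ contains some $K_j$;
3. $C\not\subseteq X$.

**Theorem 5:** This set system is an interval greedoid. The greedy algorithm solves the shortest path problem on it if and only if no positive weight function on $V$ satisfies
$$\max_i w(L_i)<\min_j w(K_j).\tag{6}$$
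If the $L_i$ are the rows and the $K_j$ are the columns of a $p\times p$ array, then the greedy algorithm solves the problem, but there is a configuration whose reroutings all have order at least $p$.

**Proof:** Let $X,Y$ be feasible with $|Y|>|X|$. Any element of $(Y\cap V)-X$ augments $X$, so suppose $Y\cap V\subseteq X$. If $|Y\cap C|>|X\cap C|$, then any element of $(Y\cap C)-X$ augments $X$. Otherwise, counting shows that $Y\cap V=X\cap V$ and $z\in Y-X$.

If $X+z$ is feasible we are done. If not, then $b\notin X$ and $X\cap V$ contains no $K_j$. Rule 2 for $Y$ gives $b\in Y$. Also $V\not\subseteq X$, so by rule 1 some $c_i$ is missing from $X$. Hence $X+b$ is feasible, and the system is a greedoid. Rules 1 and 2 are preserved by unions and rule 3 by taking subsets, which gives local union.

In a configuration, $T$ is an infeasible union of two feasible sets. It therefore contains $C$, and hence $V$. Since some element extends it, $T=V\cup C$ and $C(T)=C$. The paths for $z$ are $\{b,z\}$ and the sets $K_j+z$. The only path for $b$ is $\{b\}$, and the only path for $c_i$ is $L_i+c_i$. Thus there is exactly one configuration, with $Q=\{b,z\}$, and (2) becomes
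$$w(L_i)+w(c_i)<w(b)<w(K_j)\qquad\text{for all }i,j.$$
This has a positive solution exactly when (6) does. The second assertion follows from Proposition 2(b) and Theorem 2(a).

For the array, the rows and the columns have the same total weight, so (6) has no solution. The left side of (1) covers a whole column, which meets every row. Every path $L_i+c_i$ must therefore occur on the right side, and $n\ge m\ge p$. □

Inequality (6) is the linear separation problem of threshold logic, whose classical solvability criterion is also stated in terms of multisets [Elgot 1961]. By Theorem 5, any characterization valid for interval greedoids must decide this separation problem as a special case.

## 0.12 Conclusions

The set systems on which the greedy algorithm solves the shortest path problem are exactly the greedoids with the support exchange and rerouting properties. The two properties are independent, and they have separate roles. The first ensures that an element left out by an exchange is a farthest one. The second ensures that leaving out a farthest element does not lengthen a later path.

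Boyd remarked that a directed branching greedoid has an antimatroid behind it, and wondered whether something similar is true in general. Proposition 10 gives one precise form of this idea. Whenever the greedy algorithm solves the problem, each chosen element $x$ receives the value $v(x,E)$. This is its value in the antimatroid formed by all unions of feasible sets.

Two questions are not settled here. One is the complexity of testing the rerouting property from a list of the feasible sets when local intersection is not assumed. The other is to characterize the greedoids on which the greedy algorithm always finds an optimal basis, with no requirement at smaller cardinalities.
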